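# Optimal Confounder Cardinality for Causal Image Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models often represent hidden confounding by a discrete latent cluster. Chen, Ruan, and Zhang (2026) justified this choice by proving that finite confounders can approximate observational and interventional image distributions, but gave no bound on the number of states. This paper determines that number. With $d$ states, the observational distribution can be matched arbitrarily well in total variation while every interventional distribution is matched within $1/d$. The bound is independent of the dimensions of the treatment, the image, and the true confounder, and its constant is optimal. On a convex image domain of diameter $D$, uniform Wasserstein accuracy $\eta$ requires exactly $\min\{|\Omega_X|,\lceil D/\eta\rceil\}$ states in the worst case, where $\Omega_X$ is the treatment domain. For continuous treatments, we also characterize the required number for every class of response functions, up to a logarithmic factor. This gives rates that are sharp up to constants for Hölder responses, and the rate $\eta^{-3/5+o(1)}$ for scalar affine responses.

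## 1 Introduction

A generative model trained on observational images learns how an attribute $X$ is associated with an image $I$. If a hidden variable influences both, this association need not describe what happens when $X$ is set externally (Pearl, 2000). Causal generative models therefore include a latent confounder. Since the true confounder is unknown, the modeler must decide how large its substitute should be.

For finite observed domains, a finite confounder represents every causal model exactly (Zhang et al., 2022). For a single treatment and outcome, Ilse et al. (2021) show that a confounder with values in the treatment domain preserves observations and interventions. When the treatment is continuous, so is their confounder.

More recently, Zhang et al. (2026) and Chen et al. (2026, Thm. 2.2) proved that finite confounders are dense in continuous settings. The latter result covers images, and we refer to it as the *approximation theorem*. It is qualitative, and its construction assigns one treatment value to each state. For a treatment uniform on $[0,1]^p$, that construction needs at least order $\epsilon^{-p}$ states just to fit the treatment distribution within $\epsilon$. The next example shows a much milder obstruction, which applies to every construction.

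**Example 1 (Preferred digits).** Each of $n$ equally likely writers prefers a different digit and, left alone, writes that digit. A writer uses a blue background for the preferred digit and a green one for all others. Every observed image is blue, but under $\mathrm{do}(X=x)$ only a fraction $1/n$ are blue. Suppose a model with $d$ confounder states fits these observations. One of its states has probability at least $1/d$, and that state must give a blue image for any digit it produces. Intervening on such a digit gives an error of at least $1/d-1/n$. ∎

This paper shows that no causal model forces an error above $1/d$. We make two contributions. *(1) Sharp causal approximation.* We strengthen the approximation theorem to total variation, uniformly over interventions, and find the exact worst-case number of states (Thm. 2.4). *(2) Rates for structured responses.* For an arbitrary class of responses to a continuous treatment, we bound the number of states above and below by one geometric quantity (Thm. 3.2). We then evaluate it for several standard classes (Cor. 3.3). App. A discusses earlier work, and App. B contains all proofs.

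### 1.1 Preliminaries

We write $\Omega_V$ for the domain of a variable $V$ and $[d]=\{1,\dots,d\}$. An *augmented structural causal model* (ASCM; Pan and Bareinboim, 2024) on the canonical diagram of Chen et al. (2026) has measurable mechanisms
$$Z\gets f_Z(\mathbf U),\quad X\gets f_X(Z,\mathbf U),\quad Y\gets f_Y(X,Z,\mathbf U),\quad I\gets f_I(X,Y,Z,\mathcal E_I).$$
The attributes $Z,Y$ are latent, and $\mathbf U,\mathcal E_I$ are independent exogenous variables. Replacing $f_X$ by a constant $x$ gives the potential image $I_x$, whose distribution in a model $\mathcal M$ is $P_x(I;\mathcal M)$. We call the random function $R:x\mapsto I_x$ the *response*, so that $I=R(X)$.

We write $W_1$ for the 1-Wasserstein distance, using the sum metric on products, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. On a space of diameter $D$, we have $W_1\le D\cdot\mathrm{TV}$.

## 2 Canonical Causal Models with Few States

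Two conditions are in force throughout.

- **(B1) Observed domains.** $(\Omega_X,\rho)$ is a compact metric space, and $\Omega_I$ is a compact convex subset of a normed space, with diameter $D>0$.
- **(B2) Continuous responses.** Every realization of $R$ belongs to $\mathcal C=C(\Omega_X,\Omega_I)$.

The cube of bounded pixel values is convex. Any other compact metric image domain embeds isometrically in a Banach space, where its closed convex hull is compact and has the same diameter. In that case, (B1) allows the approximating model to output points of the hull. Condition (B2) follows from the separate continuity assumptions (A2)–(A3) that Chen et al. place on $x\mapsto Y_x$ and $f_I$. We do not need their assumption that $\mathbf U$ is finite-dimensional.

**Definition 2.1 ($d$-state canonical model).** Following Chen et al. (2026, Def. 2.1), a *canonical ASCM* (CASCM) has a finite confounder $U$ and continuous mechanisms
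$$Z\gets f_Z(U,\mathcal E_Z),\quad X\gets f_X(Z,U,\mathcal E_X),\quad Y\gets f_Y(X,Z,U,\mathcal E_Y).$$
Its image mechanism is continuous in $(X,Y,Z)$, and $U$ and the four noises are mutually independent. We call it a *$d$-state* CASCM if the pair $(U,Z)$ takes at most $d$ values.

We count $Z$ because it is also a latent common cause. Otherwise one could move $U$ into $Z$ at no cost. In the construction of Chen et al., and in ours, $Z$ is a function of $U$.

Given the state $(U,Z)$, the treatment and the response are independent. Indexing the states by $u$, a $d$-state model $\mathcal N$ therefore satisfies
$$P(dx,di;\mathcal N)=\sum_{u=1}^d w_u\,Q_u(dx)\,K_{x,u}(di),\qquad P_x(I;\mathcal N)=\sum_{u=1}^d w_uK_{x,u}.\tag{1}$$
Here $w_u$ is the probability of state $u$, and $Q_u$ and $K_{x,u}$ are the distributions of $X$ and $I_x$ in that state.

### 2.1 Sharp Approximation with Discrete Confounding

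The approximation theorem provides, for each $\epsilon>0$, a CASCM with
$$W_1\big(P(X,I;\mathcal M),P(X,I;\mathcal N)\big)<\epsilon,\qquad \int_{\Omega_X}W_1\big(P_x(I;\mathcal M),P_x(I;\mathcal N)\big)\,dx<\epsilon,\tag{2}$$
where $dx$ is Lebesgue or counting measure. For continuous treatments, this criterion is too weak to measure the need for a confounder.

**Lemma 2.2.** *Suppose $\Omega_X\subset\mathbb R^p$ has no isolated points and $dx$ is Lebesgue measure. For every $\mathcal M$ and $\epsilon>0$, a one-state CASCM satisfies Eq. (2).*

The reason is that the interventional error can be confined to a set of treatments with small volume. We therefore control every intervention, using
$$\begin{aligned}\mathrm{Obs}(\mathcal M,\mathcal N)&=W_1\big(P(X,I;\mathcal M),P(X,I;\mathcal N)\big),\\ \mathrm{Int}(\mathcal M,\mathcal N)&=\sup_{x\in\Omega_X}W_1\big(P_x(I;\mathcal M),P_x(I;\mathcal N)\big).\end{aligned}$$

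**Definition 2.3 (Confounder cardinality).** For $\eta>0$, let $d^*(\mathcal M,\eta)$ be the least $d$ such that, for every $\epsilon>0$, some $d$-state CASCM has $\mathrm{Obs}\le\epsilon$ and $\mathrm{Int}\le\eta+\epsilon$. For a nonempty class $\mathcal F\subseteq\mathcal C$, let $d^*(\mathcal F,\eta)$ be the supremum of $d^*(\mathcal M,\eta)$ over all ASCMs whose responses lie in $\mathcal F$.

**Theorem 2.4 (Sharp Causal Approximation).** *Assume (B1)–(B2).*

*(i) For every ASCM $\mathcal M$, integer $d\ge1$, and $\epsilon>0$, there is a $d$-state CASCM $\mathcal N$ with*
$$\mathrm{TV}\big(P(X,I;\mathcal M),P(X,I;\mathcal N)\big)<\epsilon,\qquad \sup_{x\in\Omega_X}\mathrm{TV}\big(P_x(I;\mathcal M),P_x(I;\mathcal N)\big)\le\frac1d.\tag{3}$$
*If $\Omega_X$ is finite, the first distance can be made zero. If $|\Omega_X|\le d$, both can be made zero.*

*(ii) For every $\eta>0$,*
$$d^*(\mathcal C,\eta)=\min\big\{|\Omega_X|,\ \lceil D/\eta\rceil\big\}.$$
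*In particular, whenever $|\Omega_X|>d$, the bound $1/d$ in Eq. (3) cannot be replaced by a smaller number.*

Part (i) yields Eq. (2) with any $d>D\epsilon^{-1}\int_{\Omega_X}dx$. Improving the observational fit requires no additional states. Thus 100 states reproduce the probability of every image event, under every intervention, within $0.01$ in any dimension.

The exact case $d\ge|\Omega_X|$ is the reduction of Ilse et al. (2021). Part (ii) shows that with one state fewer, the worst-case error is already as large as for a continuous treatment.

The proof of (i) groups treatments by probability, with no regard to distance. Each state keeps the original response distribution of its group, and we edit these responses only near that group's treatments. Any one intervention meets the edits of at most one state, so the errors do not accumulate.

## 3 Confounder Cardinality for Structured Responses

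The hard models in Thm. 2.4 have responses that change rapidly with the treatment. We next ask how many states are needed when the true responses belong to a smaller class $\mathcal F$. The approximating model remains an arbitrary CASCM. The answer depends on how large a version of Example 1 the class contains at each scale.

**Definition 3.1 (Separation number).** Pairs $(x_1,r_1),\dots,(x_n,r_n)\in\Omega_X\times\mathcal F$ are *$\delta$-separated* if
$$\|r_k(x_j)-r_j(x_j)\|>\delta\qquad\text{for all }j\ne k.$$
Let $n_{\mathcal F}(\delta)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of such families.

In words, each response has a marked point on its graph that all the other responses avoid.

**Theorem 3.2.** *Suppose $\Omega_X$ has no isolated points. Let $\mathcal F\subseteq\mathcal C$ be nonempty and $0<\eta\le D$. Set*
$$\delta_k=2^{-k}D,\qquad \kappa=\sup_{0<\delta\le D}\min\{n_{\mathcal F}(\delta),\ \delta/\eta\}.$$
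*Then*
$$\frac\kappa2\ \le\ d^*(\mathcal F,\eta)\ \le\ \min_{\bar k\ge0}\Big\{\Big\lceil\frac{\delta_{\bar k}}{\eta}\Big\rceil+4\sum_{k=1}^{\bar k}n_{\mathcal F}(\delta_k)\Big\}\ \le\ \Big(3+4\log_2\frac D\eta\Big)\kappa.\tag{4}$$
*If $n_{\mathcal F}(\delta)=\Theta(\delta^{-s})$ as $\delta\to0$ for some $s>0$, then $d^*(\mathcal F,\eta)=\Theta(\eta^{-s/(s+1)})$. If $n_{\mathcal F}(\delta)=\delta^{-s+o(1)}$, then $d^*(\mathcal F,\eta)=\eta^{-s/(s+1)+o(1)}$.*

The upper bound uses states of different sizes. Suppose many responses pass within $\delta$ of an observed image. Then a state of probability $w$ can reproduce that image at transport cost only $w\delta$, so the state can be large. Turán's theorem limits the fraction of observations that have few nearby responses, and these are assigned to smaller states.

**Corollary 3.3 (Optimal rates).** *Let $\Omega_X=[0,1]^p$ and $\Omega_I=[0,1]^q$, with maximum norms. Fix $L>0$ and $0<\alpha\le1$, and let $\mathcal F$ consist of the responses with $\|r(x)-r(x')\|\le L\|x-x'\|^\alpha$. Then, with constants depending on $p,q,L,\alpha$,*
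$$d^*(\mathcal F,\eta)=\Theta\big(\eta^{-s/(s+1)}\big),\qquad s=q+p/\alpha.$$
*For $p=q=1$, the following rates hold as $\eta\to0$.*

| Responses | Number of states |
|---|---|
| Constant | $\Theta(\eta^{-1/2})$ |
| Affine | $\eta^{-3/5+o(1)}$ |
| $L$-Lipschitz | $\Theta(\eta^{-2/3})$ |
| Continuous and nondecreasing | $\Theta(\eta^{-1})$ |

For affine responses, estimating the separation number is the *minimal distance problem* of incidence geometry. The exponent $3/5$ comes from combining Thm. 3.2 with the solution of that problem by Cohen et al. (2024) and Pohoata (2026). None of our other results uses their theorems.

## 4 Conclusion

A discrete confounder with $d$ states approximates all interventions within $1/d$ while fitting the observations arbitrarily well, and this guarantee is optimal (Thm. 2.4). For structured responses, the separation number determines how many states can be saved (Thm. 3.2). These are representation results for models with continuous mechanisms. They do not identify causal effects from data or analyze a training procedure. We leave open the joint trade-off between the number of states and the Lipschitz constant of the decoder.

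## References

- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- J. Chen, K. Ruan, and J. Zhang. A causal bootstrap for diverse image generation under unobserved confounding. arXiv:2606.21806, 2026.
- A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.
- R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.
- J. Dugundji. An extension of Tietze's theorem. *Pacific J. Math.*, 1951.
- N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, and R. W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. arXiv:2107.07087, 2021.
- R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 1969.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
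- M. Ilse, P. Forré, M. Welling, and J. M. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786, 2021.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- Y. Pan and E. Bareinboim. Counterfactual image editing. *ICML*, 2024.
- J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.
- C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.
- J. Tan, J. Blanchet, and V. Syrgkanis. Consistency of neural causal partial identification. *NeurIPS*, 2024.
- J. Zhang, J. Chen, and E. Bareinboim. Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding. arXiv:2606.21809, 2026.
- J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.
- B. Zjawin, E. Wolfe, and R. W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.

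## A Related Work

**Canonical representations.** Zhang et al. (2022) preserve all counterfactual distributions on finite observed domains. Ilse et al. (2021) preserve observations and interventions by using a copy of the natural treatment as the confounder. Our proof of Thm. 2.4(i) coarsens their confounder and then repairs the observational distribution. The coarsening uses the greedy scheduling rule of Graham (1969). We take the description of an ASCM by its joint distribution of treatments and responses from Chen et al. (2026).

**Approximation on continuous domains.** The density theorems of Chen et al. (2026) and Zhang et al. (2026) use integrated interventional error and state no rate. Tan et al. (2024) obtain dimension-dependent rates in terms of network size for Lipschitz models with continuous latent variables. They also show that, without regularization, observations close in Wasserstein distance can come from models with very different effects. Zhang et al. (2026, Example 2) alter a response at finitely many treatments without affecting integrated error. Lem. 2.2 is an application of these two ideas.

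**Restricted latent cardinality.** Zjawin et al. (2021) and Finkelstein et al. (2021) derive constraints that a small hidden variable imposes on observed distributions. Our lower bounds concern the worst-case error in fitting observations and interventions together.

**Separated configurations.** Def. 3.1 extends the point–line configurations of Cohen et al. (2024) to arbitrary response classes. It also resembles the star number of Hanneke and Yang (2015), although it has no common center. Turán's theorem is used in a similar way for bandits with feedback graphs, to bound the weight of vertices with light neighborhoods (Alon et al., 2017).

## B Proofs

Under the uniform metric, $\mathcal C$ is a Polish space whose Borel $\sigma$-field is generated by the evaluation maps. Hence $(X,R)$ is a random element of $\Omega_X\times\mathcal C$.

We call a pair $(x_j,r_j)\in\Omega_X\times\mathcal C$ a *type* and write $y_j=r_j(x_j)$. Any distribution on finitely many types defines an ASCM: draw the index $j$ as the exogenous variable and set $X\gets x_j$, $Y\gets r_j(X)$, and $I\gets Y$. Our lower bounds use only such models, which satisfy all the hypotheses of Chen et al.

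Every CASCM constructed below has constant $Z$, domain $\Omega_Y=\Omega_I$, and $I\gets Y$. To realize a conditional distribution of $X$ given $U$, let $\mathcal E_X$ list one draw for each state and let $f_X$ select entry $U$. This map is continuous.

By *bump functions* for finitely many disjoint nonempty compact sets, we mean continuous functions $\Omega_X\to[0,1]$ that equal one on the respective sets and have pairwise disjoint supports. The supports can be chosen inside any prescribed open neighborhoods of the sets.

### B.1 Reduction to Finitely Many Types

**Lemma B.1.** *Let $\mathcal M$ have responses in $\mathcal F$, and let $\tau>0$. There is a model $\mathcal M'$, uniform on a finite list of types in $\Omega_X\times\mathcal F$ with repetitions allowed, such that $\mathrm{Obs}(\mathcal M,\mathcal M')\le\tau$ and $\mathrm{Int}(\mathcal M,\mathcal M')\le\tau$.*

*Proof.* The empirical distributions of independent copies of $(X,R)$ converge weakly to its distribution almost surely (Dudley, 2002, Thm. 11.4.1). The space is Polish and bounded, so they also converge in $W_1$. Each map $(x',r)\mapsto r(x)$ is 1-Lipschitz, so the interventional distributions converge uniformly in $x$. The map $(x',r)\mapsto(x',r(x'))$ is continuous. Hence the observational distributions converge weakly, and therefore in $W_1$. ∎

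### B.2 Proof of Lem. 2.2

*Proof.* Take $\mathcal M'$ from Lem. B.1, with $m$ types. Choose distinct points $\xi_j\in\Omega_X$ with $\rho(\xi_j,x_j)\le\tau$. Choose bump functions $\varphi_j$ for these points whose supports have total volume at most $\tau$. Let $X$ be uniform on the $\xi_j$, let $J$ be independent and uniform on $[m]$, and set
$$Y_x=r_J(x)+\sum_j\varphi_j(x)\big(y_j-r_J(x)\big).$$
This is a convex combination of two images, and it defines a one-state CASCM. Its observations are uniform on the pairs $(\xi_j,y_j)$. Its interventional distributions equal those of $\mathcal M'$ outside the supports. The two errors in Eq. (2) are thus at most $2\tau$ and $(D+\int_{\Omega_X}dx)\tau$. Taking $\tau$ small proves the lemma. ∎

### B.3 Proof of Thm. 2.4(i)

We first record the property of greedy scheduling that we need.

**Lemma B.2 (Balanced groups).** *Let $\mu_1,\dots,\mu_m>0$ sum to one. There is a map $\sigma:[m]\to[d]$ whose group weights $w_u=\sum_{\sigma(j)=u}\mu_j$ satisfy $w_{\sigma(j)}-\mu_j\le1/d$ for all $j$. If $m\le d$, the map can be taken injective.*

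*Proof.* Process the weights in decreasing order, adding each to a currently lightest group. Just before a group receives its last member, its weight is at most $1/d$. That member is the smallest in the group, so removing any member leaves weight at most $1/d$. If $m\le d$, the lightest group is empty at every step. ∎

*Proof of Thm. 2.4(i).* Let $\mu$ be the distribution of $X$, and fix $\tau>0$ with $(d+2)\tau<\epsilon$.

**Cells and states.** We first partition $\Omega_X$ into finitely many Borel cells, each of which is a singleton or has mass at most $\tau$. If $\Omega_X$ is finite, use singletons. Otherwise, let $H$ be the finite set of points with mass at least $\tau$. Every point has an open neighborhood $O$ with $\mu(O\setminus H)<\tau$. Take a finite subcover, make its members disjoint, and separate off the points of $H$ as singletons.

Let $A_1,\dots,A_m$ be the cells of positive mass, with $\mu_j=\mu(A_j)$, and let $J$ be the index of the cell containing $X$. Take $\sigma$ and $w$ from Lem. B.2 and discard empty groups. By inner regularity, there are nonempty compact sets $C_j\subseteq A_j$ with $\mu(\bigcup_jC_j)\ge1-\tau$. Let $\varphi_j$ be bump functions for these sets.

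**A continuous observational sampler.** By the randomization lemma for Markov kernels, there is a Borel map $g:\Omega_X\times[0,1]\to\Omega_I$ such that $(X,g(X,E))$ has distribution $P(X,I;\mathcal M)$, where $E$ is independent and uniform. By Lusin's theorem, the restriction of $g$ to some compact set of probability at least $1-\tau$ is continuous.

A continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension with values in that convex set (Dugundji, 1951). We therefore obtain a continuous $\tilde g:\Omega_X\times[0,1]\to\Omega_I$ with
$$P\big(\tilde g(X,E)\ne g(X,E)\big)\le\tau.$$
For each nonsingleton cell, set $G_j(x)=\tilde g(x,E)$. For a singleton cell $A_j=\{a\}$, let $G_j$ be a constant function whose value is drawn from $P(I\mid X=a;\mathcal M)$.

**The canonical model.** Draw $U$ with probabilities $w_u$. Given $U=u$, use $\mathcal E_X$ to draw the treatment $X'$ from $P(X\mid\sigma(J)=u)$. The noise $\mathcal E_Y$ has the following independent components:

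- the uniform variable $E$;
- the constants $G_j$ for the singleton cells;
- for each $u$, a pair $(J^{(u)},R^{(u)})$ drawn from $P(J,R\mid\sigma(J)=u)$.

Write $(J',R')=(J^{(U)},R^{(U)})$ and define
$$Y_x=R'(x)+\sum_{j:\ \sigma(j)=U,\ j\ne J'}\varphi_j(x)\big(G_j(x)-R'(x)\big).\tag{5}$$
At most one $\varphi_j(x)$ is nonzero, so $Y_x\in\Omega_I$ by convexity. The evaluation map $(x,r)\mapsto r(x)$ and $\tilde g$ are continuous, and the indices are discrete. Hence Eq. (5) is jointly continuous in $(x,U,\mathcal E_Y)$, and we have a $d$-state CASCM $\mathcal N$. By construction, $X'\sim\mu$ and $R'$ has the distribution of $R$.

**Interventional error.** Fix $x$. If all $\varphi_j(x)$ vanish, then $Y_x=R'(x)$. Otherwise there is a unique $j$ with $\varphi_j(x)>0$, and
$$P\big(Y_x\ne R'(x)\big)\le P\big(U=\sigma(j),\,J'\ne j\big)=w_{\sigma(j)}-\mu_j\le\frac1d.$$
Since $R'(x)\sim P_x(I;\mathcal M)$, this proves the second bound in Eq. (3). If $|\Omega_X|\le d$, then $\sigma$ is injective and the error is zero.

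**Observational error.** First condition on $X'=a$, where $A_j=\{a\}$. Then $U=\sigma(j)$ and $\varphi_j(a)=1$. Given also $J'=j$, the output is $R'(a)$, and $R'$ has distribution $P(R\mid X=a)$. Given $J'\ne j$, the output is $G_j$. In both cases the output has distribution $P(I\mid X=a;\mathcal M)$. This proves exactness when $\Omega_X$ is finite.

In general, define $I^*=Y_{X'}$ on singleton cells and $I^*=g(X',E)$ on the other cells. Then $(X',I^*)\sim P(X,I;\mathcal M)$. By Eq. (5), the event $Y_{X'}\ne I^*$ requires one of the following:

1. $X'\notin\bigcup_jC_j$;
2. $\tilde g(X',E)\ne g(X',E)$;
3. $X'\in A_j$ and $J'=j$ for a nonsingleton cell $A_j$.

The first two events each have probability at most $\tau$. Since $X'$ and $J'$ are independent given $U$, the third has probability
$$\sum_{j:\ A_j\text{ nonsingleton}}\frac{\mu_j^2}{w_{\sigma(j)}}\le\tau\sum_j\frac{\mu_j}{w_{\sigma(j)}}\le d\tau.$$
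The observational total variation distance is therefore at most $(d+2)\tau<\epsilon$. ∎

### B.4 Proof of Thm. 2.4(ii)

The first lemma makes Example 1 robust to observational error.

**Lemma B.3.** *Let $\mathcal M$ be uniform on $n$ types with distinct treatments $x_j$. Suppose $\|r_k(x_j)-y_j\|\ge\delta>0$ for all $j\ne k$. Then*
$$d^*(\mathcal M,\eta)\ge\Big(\frac\eta\delta+\frac1n\Big)^{-1}.$$

*Proof.* Let $d=d^*(\mathcal M,\eta)$, which is finite by part (i). For each integer $\ell\ge1$, take a $d$-state model $\mathcal N_\ell$ with $\mathrm{Obs}\le1/\ell$ and $\mathrm{Int}\le\eta+1/\ell$.

Let $S=\{(x_j,y_j):j\in[n]\}$. The function $\mathrm{dist}(\cdot,S)$ is 1-Lipschitz and vanishes on the observations of $\mathcal M$. Its observational expectation under $\mathcal N_\ell$ is therefore at most $1/\ell$. Choose a state $u$ of $\mathcal N_\ell$ with $w_u\ge1/d$. By Eq. (1), there is a treatment $\xi_\ell$ for which $K^\ell:=K_{\xi_\ell,u}$ satisfies
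$$\int\mathrm{dist}\big((\xi_\ell,i),S\big)\,K^\ell(di)\le d/\ell.$$
By compactness, along a subsequence $\xi_\ell\to\xi$ and $K^\ell\to K$ weakly. In the limit, $(\xi,i)\in S$ for $K$-almost every $i$. The $x_j$ are distinct, so $\xi=x_j$ for exactly one $j$, and $K$ is the point mass at $y_j$.

Now test the intervention $\xi_\ell$ against the nonnegative 1-Lipschitz function $h(i)=(\delta-\|i-y_j\|)_+$. By Eq. (1),
$$\eta+\frac1\ell\ \ge\ \frac1d\int h\,dK^\ell-\frac1n\sum_{k=1}^nh\big(r_k(\xi_\ell)\big)\ \longrightarrow\ \frac\delta d-\frac\delta n.$$
Rearranging proves the lemma. ∎

For finite treatment domains we cannot let $n$ grow. The next lemma removes the resulting loss.

**Lemma B.4 (Forced overlap).** *Let $\pi$ be a nonnegative matrix with rows $0,\dots,d$ and $d\ge1$ columns. Suppose row $0$ is nonzero and every other row sums to $t>0$. Define*
$$e_j=\sum_{u:\ \pi_{ju}>0}\ \sum_{k\ne j}\pi_{ku}.$$
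*Then $\max_{0\le j\le d}e_j\ge t$.*

*Proof.* We use induction on $d$. For $d=1$, we have $e_0=t$. Let $d\ge2$, and note that deleting rows or columns cannot increase any remaining $e_j$.

Suppose first that no column has exactly one positive entry among rows $1,\dots,d$. Then each positive entry in these rows is counted in $e_j$ for some other row $j\ge1$. Hence $\sum_{j\ge1}e_j\ge dt$, and the claim follows.

Otherwise, let $\pi_{ju}$ be the only positive entry of column $u$ among rows $1,\dots,d$. There are three cases.

- If $\pi_{ju}<t$, delete column $u$ and row $0$. Row $j$ is still nonzero, and the other $d-1$ rows still sum to $t$. Apply induction with row $j$ in the role of row $0$.
- If $\pi_{ju}=t$ and $\pi_{0u}=0$, delete column $u$ and row $j$, and apply induction.
- If $\pi_{ju}=t$ and $\pi_{0u}>0$, then $e_0\ge t$. ∎

*Proof of Thm. 2.4(ii).* The upper bound follows from part (i), since $W_1$ is at most the diameter times total variation.

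For the lower bound, fix $a,b\in\Omega_I$ with $\|a-b\|=D$. Given distinct treatments $x_j$ with bump functions $\varphi_j$, we use the responses $r_j=a+\varphi_j\,(b-a)$. Thus $r_j(x_j)=b$, and $r_k(x_j)=a$ for $k\ne j$.

If $\Omega_X$ is infinite, Lem. B.3 applies with $\delta=D$ and every $n$. Hence the integer $d^*(\mathcal C,\eta)$ is at least $D/\eta$.

Now let $\Omega_X$ be finite, and let $d\ge1$ satisfy $d<|\Omega_X|$ and $d<D/\eta$. Choose $t$ with $\eta/D<t<1/d$. Let $\mathcal M$ have types $0,\dots,d$ as above, with probabilities $\mu_0=1-dt$ and $\mu_j=t$ for $j\ge1$. Suppose that $d^*(\mathcal M,\eta)\le d$.

The parameters $w_uQ_u(\{x\})$ and $K_{x,u}$ in Eq. (1) range over a compact set, and both errors are continuous in them. Letting $\epsilon\to0$ along a subsequence gives parameters with $\mathrm{Obs}=0$ and $\mathrm{Int}\le\eta$. For these parameters, the matrix $\pi_{ju}=w_uQ_u(\{x_j\})$ has row sums $\mu_j$ and column sums $w_u$. Every observed image equals $b$, so $K_{x_j,u}$ is the point mass at $b$ whenever $\pi_{ju}>0$.

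Testing the intervention $x_j$ against $h(i)=D-\|i-b\|\ge0$ gives
$$\eta\ge D\sum_{u:\ \pi_{ju}>0}w_u-D\mu_j=De_j.$$
By Lem. B.4, $\eta\ge Dt$, a contradiction. This proves the formula.

Finally, suppose $|\Omega_X|>d$ and Eq. (3) always held with some $c\in(0,1/d)$ in place of $1/d$. Then $d^*(\mathcal C,cD)\le d$, which contradicts the formula. ∎

### B.5 Proof of Thm. 3.2

In the next two lemmas, $\mathcal M$ is uniform on $m$ types in $\Omega_X\times\mathcal F$, and $\lambda$ is the uniform distribution on $[m]$. Define
$$B_j(\delta)=\{k\in[m]:\|r_k(x_j)-y_j\|\le\delta\}.$$
This set contains $j$. It lists the responses that pass near the $j$th observation.

**Lemma B.5 (Few isolated observations).** *For $t,\delta>0$, the set $S=\{j:\lambda(B_j(\delta))<t\}$ satisfies $\lambda(S)\le2t\,n_{\mathcal F}(\delta)$.*

*Proof.* Assume $S$ is nonempty, so that $tm>1$. Join distinct $j,k\in S$ if $k\in B_j(\delta)$ or $j\in B_k(\delta)$. This graph has at most $|S|(tm-1)$ edges, so its average degree is at most $2tm-2$.

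By Turán's theorem, a graph with $v$ vertices and average degree $\Delta$ has an independent set of size at least $v/(\Delta+1)$. Our graph thus has one of size at least $|S|/(2tm)$. The types in an independent set are $\delta$-separated, so $|S|/(2tm)\le n_{\mathcal F}(\delta)$. ∎

**Lemma B.6 (Realizing an assignment).** *Suppose $\Omega_X$ has no isolated points. Let $(J,U)$ be jointly distributed on $[m]\times[d]$ with $J\sim\lambda$, and put $w_u=P(U=u)$. Suppose that for every pair $a=(j,u)$ of positive probability, there is $\gamma_a>0$ with*
$$w_u\le\lambda\big(B_j(\gamma_a)\big),\qquad w_u\gamma_a\le\eta.\tag{6}$$
*Then $d^*(\mathcal M,\eta)\le d$.*

*Proof.* Fix $\tau>0$ and an integer $\ell\ge1/\tau$. Throughout, $a=(j,u)$ ranges over the pairs of positive probability.

We first split the distribution of responses. Let $\beta_a$ be $\lambda$ conditioned on $B_j(\gamma_a)$. By Eq. (6), $w_u\beta_a\le\lambda$. Hence there is a probability distribution $\nu_a$ on $[m]$ with
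$$\lambda=w_u\beta_a+(1-w_u)\nu_a.\tag{7}$$

We next give each pair its own treatment value. The set
$$O_a=\big\{x:\ \rho(x,x_j)<\tau,\ \ \|r_k(x)-y_j\|<\gamma_a+\tau\text{ for all }k\in B_j(\gamma_a)\big\}$$
is an open neighborhood of $x_j$, so it is infinite. Choose distinct points $\xi_a\in O_a$, with bump functions $\varphi_a$ supported in $O_a$.

The canonical model has confounder $U$. Given $U=u$, its treatment equals $\xi_{(j,u)}$ with probability $P(J=j\mid U=u)$. Its outcome noise consists of independent variables $J_0\sim\lambda$, $J_a\sim\nu_a$ for each $a$, and $T$ uniform on $\{0,\dots,\ell-1\}$. For $a=(j,u)$, define
$$s_a(x)=\min\{1,(\ell\varphi_a(x)-T)_+\},\qquad G_a(x)=\begin{cases}y_j,&U=u,\\ r_{J_a}(x),&U\ne u.\end{cases}$$
The outcome mechanism is
$$Y_x=r_{J_0}(x)+\sum_as_a(x)\big(G_a(x)-r_{J_0}(x)\big).$$
It is continuous. It takes values in $\Omega_I$ because at most one $s_a(x)$ is nonzero.

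For the observational error, note that $s_a(\xi_a)=1$ for every value of $T$. The model therefore outputs $(\xi_{(j,u)},y_j)$ with probability $P(J=j,U=u)$. Hence $\mathrm{Obs}\le\tau$.

For the interventional error, fix $x$. If every $\varphi_a(x)$ vanishes, then $Y_x=r_{J_0}(x)$ has the correct distribution. Otherwise let $a=(j,u)$ be the unique pair with $\varphi_a(x)>0$, so that $x\in O_a$. Condition on $T$, which is independent of $U$, $J_0$, and $J_a$.

- If $s_a(x)=0$, the conditional distribution of $Y_x$ is $P_x(I;\mathcal M)$.
- If $s_a(x)=1$, then $Y_x$ equals $y_j$ with probability $w_u$ and $r_{J_a}(x)$ otherwise. By Eq. (7), this distribution is obtained from $P_x(I;\mathcal M)$ by moving the component $w_u\beta_a$ to $y_j$. The transport cost is at most $w_u(\gamma_a+\tau)\le\eta+\tau$.
- The case $0<s_a(x)<1$ occurs for at most one value of $T$. It has probability at most $\tau$ and costs at most $D$.

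Averaging these couplings gives $\mathrm{Int}\le\eta+(1+D)\tau$. Since $\tau$ is arbitrary, the lemma follows. ∎

*Proof of Thm. 3.2.* We first prove the lower bound. Take any $\delta$-separated family of size $n$. The inequalities in Def. 3.1 are strict and $\Omega_X$ has no isolated points, so a small perturbation makes the treatments distinct while preserving separation. Lem. B.3 gives
$$d^*(\mathcal F,\eta)\ge(\eta/\delta+1/n)^{-1}\ge\tfrac12\min\{n,\delta/\eta\}.$$
Taking the supremum over families and $\delta$ gives $\kappa/2$.

We next prove the middle inequality of Eq. (4). Fix $\bar k$ for which the expression in braces is finite. This expression does not depend on the model. By Lem. B.1 and the triangle inequality, it therefore suffices to treat a model that is uniform on finitely many types.

Put $t_k=\eta/\delta_k$, so that $t_{k+1}=2t_k$. Define the *level* of type $j$ as the largest $k\in\{0,\dots,\bar k\}$ with $\lambda(B_j(\delta_k))\ge t_k$. This is well defined because $B_j(D)=[m]$ and $t_0\le1$.

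A type of level $k<\bar k$ fails the condition at $k+1$. By Lem. B.5, these types have total mass at most $4t_k\,n_{\mathcal F}(\delta_{k+1})$. Allocate $4n_{\mathcal F}(\delta_{k+1})$ states to each level $k<\bar k$, and $\lceil1/t_{\bar k}\rceil$ states to level $\bar k$. Let each type choose uniformly among the states of its level. Every state of level $k$ then has probability at most $t_k$, so Eq. (6) holds with $\gamma_a=\delta_k$. Lem. B.6 gives the middle inequality.

For the last inequality, let $\bar k+1$ be the least $k\ge1$ with $n_{\mathcal F}(\delta_k)>\delta_k/\eta$. It exists because $n_{\mathcal F}\ge1$. For $1\le k\le\bar k$, we have $1\le n_{\mathcal F}(\delta_k)\le\delta_k/\eta$. Hence $n_{\mathcal F}(\delta_k)\le\kappa$ for these $k$, and $\bar k\le\log_2(D/\eta)$. Also $\delta_{\bar k+1}/\eta\le\kappa$ and $\kappa\ge1$, so $\lceil\delta_{\bar k}/\eta\rceil\le2\kappa+1\le3\kappa$. This proves Eq. (4).

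Finally, suppose $n_{\mathcal F}(\delta)=\Theta(\delta^{-s})$. Take $\delta=\eta^{1/(s+1)}$ in the lower bound, and take $\delta_{\bar k}$ within a factor of two of this value in the upper bound. The sum is dominated by a geometric series, so both bounds have order $\eta^{-s/(s+1)}$. If $n_{\mathcal F}(\delta)=\delta^{-s+o(1)}$, apply the same two estimates with exponents $s-\zeta$ and $s+\zeta$, and let $\zeta\downarrow0$. ∎

### B.6 Proof of Cor. 3.3

*Proof.* By Thm. 3.2, it suffices to estimate the separation numbers.

**Hölder responses.** If two types satisfy $\|x_j-x_k\|\le(\delta/2L)^{1/\alpha}$ and $\|y_j-y_k\|\le\delta/2$, then $\|r_k(x_j)-y_j\|\le\delta$. Partitioning $\Omega_X\times\Omega_I$ into boxes with these side lengths shows that $n_{\mathcal F}(\delta)=O(\delta^{-q-p/\alpha})$.

Conversely, let $\delta\le1/4$. Take $x$ in a grid of spacing $(2\delta/L)^{1/\alpha}$ in $[0,1]^p$, and $y\in4\delta\mathbb Z^q\cap[0,1/2]^q$. Let $v$ be the first coordinate vector, and define
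$$r_{x,y}(x')=y+\min\{2\delta,\ L\|x'-x\|^\alpha\}\,v.$$
These responses belong to $\mathcal F$, and $r_{x,y}(x)=y$. Let $(x',y')$ be a different grid pair. If $x'=x$, then $\|r_{x,y}(x')-y'\|\ge4\delta$. If $x'\ne x$, the first coordinate of $r_{x,y}(x')-y'$ is an odd multiple of $2\delta$. The types $(x,r_{x,y})$ are therefore $\delta$-separated, and $n_{\mathcal F}(\delta)=\Theta(\delta^{-q-p/\alpha})$. The scalar Lipschitz case is $s=2$.

**Constant responses.** Here $n_{\mathcal F}(\delta)$ is the packing number of $[0,1]$, so $s=1$.

**Nondecreasing responses.** For any $x_1<\dots<x_n$, choose a continuous nondecreasing $r_j$ that equals $1/2$ at $x_j$, zero at the earlier points, and one at the later points. Thus $n_{\mathcal F}(1/4)=\infty$ and $\kappa\ge1/(4\eta)$. The matching upper bound is Eq. (4) with $\bar k=0$.

**Affine responses.** Let $\Delta(n)$ be the supremum of $\min_{j\ne k}\mathrm{dist}(z_j,\ell_k)$ over points $z_1,\dots,z_n\in[0,1]^2$ and lines $\ell_j\ni z_j$, with Euclidean distance. Cohen et al. (2024, Cor. 1.2) prove $\Delta(n)\le n^{-2/3+o(1)}$. Pohoata (2026, Thm. 1.1) proves that, for each $\zeta>0$, $\Delta(n)\ge n^{-2/3-\zeta}$ for all sufficiently large $n$.

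An affine map $[0,1]\to[0,1]$ has slope in $[-1,1]$. The graphs of $n$ types that are $\delta$-separated therefore show that $\Delta(n)\ge\delta/\sqrt2$. Hence $n_{\mathcal F}(\delta)\le\delta^{-3/2+o(1)}$.

Conversely, suppose $\Delta(2n)>3\delta$, and take a configuration of $2n$ pairs with $\mathrm{dist}(z_j,\ell_k)>3\delta$ for all $j\ne k$. After exchanging the coordinates if necessary, at least $n$ of its lines have slope in $[-1,1]$. These lines are graphs of affine maps $[0,1]\to[-1,2]$. Composing with $y\mapsto(y+1)/3$ gives responses in $\mathcal F$. Vertical distance is at least Euclidean distance, so the resulting $n$ types are $\delta$-separated.

Thus $n_{\mathcal F}(\delta)=\delta^{-3/2+o(1)}$, and $s=3/2$ gives the exponent $3/5$. ∎

## C Common Questions

1. **Does the construction hide confounding in function-valued noise?**
No. The noise $\mathcal E_Y$ is independent of the treatment and the state. It can also be made scalar. Every nonempty Polish space is a continuous image of the irrationals in $(0,1)$, and every Borel probability measure lifts through such a map by measurable selection (Kechris, 1995, Thms. 7.9 and 18.1). Composing with this map preserves continuity of the mechanisms.

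2. **Are the latent attributes of the original model preserved?**
No. As in the statement of the approximation theorem, the guarantees concern $P(X,I)$ and $P_x(I)$. The proof of Chen et al. retains the original image mechanism, whereas ours absorbs it into $f_Y$. Labeled attributes can be included by appending them to $I$, provided (B1)–(B2) hold for the enlarged variable.

3. **Which architectures do the lower bounds cover?**
They use only Eq. (1). They therefore hold for arbitrary measurable decoders whenever the latent common causes of treatment and image take at most $d$ values in total. They do not restrict a model that also passes a continuous latent variable to both mechanisms, such as the CauVaDE architecture of Chen et al.
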